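\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ws}{(\omega,\Sigma)}
\newcommand{\wsp}{(\omega',\Sigma')}

\begin{document}

\title{Weighted Average-convexity and Changes of Weights\\ in Communication Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A communication graph may destroy the weighted average-convexity of a cooperative game.
We ask whether the property can be recovered by changing the weights and the priorities of the players.
First, we prove an alternative for every graph and every weight system:
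either the property is always inherited with the same weight system,
or some game with the property has a communication game that is not weighted average-convex for any weight system.
Second, we characterize the first case for arbitrary graphs and arbitrary priorities,
by a condition that can be checked in polynomial time.
Finally, we deduce that a graph preserves weighted average-convexity for at least one weight system
if and only if it is chordal.
\end{abstract}

\section{Introduction}

We consider a finite set $N$ of players, in which each coalition can produce a worth and divide it among its members.
A division of the worth of $N$ is in the core if no coalition receives less than it can produce alone.
A classical problem is to find conditions under which a given allocation rule selects such a division.

\citet{Shapley71} proved that convexity is such a condition for the Shapley value.
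\citet{Sprumont90} and \citet{IU93} showed that average-convexity is enough.
This weaker property asks that, when a coalition grows, the sum of the marginal contributions of its initial members does not decrease.
Asymmetries between players are described by the weight systems of \citet{KS87}.
A weight system $\ws$ consists of positive weights and of an ordered partition of the players into priority levels.
\citet{SV22,SV23} associated with each weight system a weighted form of average-convexity, called $\ws$-convexity.
They proved that it places the corresponding weighted Shapley value in the core.

In the model of \citet{Myerson77}, cooperation takes place along the edges of a graph $G$.
A game $v$ is then replaced by a communication game $v^G$, which need not share the properties of $v$.
\citet{NB91} showed that convexity is inherited exactly on the graphs in which every cycle induces a complete subgraph.
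\citet{Slikker98,Slikker00} showed that average-convexity is inherited exactly on the graphs whose components are complete graphs or stars.
\citet{SV22} extended Slikker's theorem to arbitrary weights with a single priority.
For several priorities, they obtained necessary conditions,
and a characterization for trees whose priorities decrease from a root.
They left the general case open.

In these results, $v$ and $v^G$ are tested against the same weight system.
But a network changes the bargaining positions of the players, so one may expect $v^G$ to call for other weights than $v$.
This would be enough for stability:
if $v^G$ is $\wsp$-convex, then its $\wsp$-weighted Shapley value is in its core.
The counter-examples of \citet{SV22} support this expectation.
The game with which they exclude both the $4$-path and the $3$-pan in the case of a single priority
is repaired by giving one player priority over the others (see Example~\ref{ex:repair} below).
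This leads to a question that, to our knowledge, has not been considered.
\begin{quote}
On which graphs is weighted average-convexity inherited,
if the weight system of the communication game can be chosen freely once the game is known?
\end{quote}

The first aim of this article is to answer this question.
We prove that, although a change of weights repairs some games, it never repairs a graph.
If $G$ does not preserve $\ws$-convexity,
then there is one $\ws$-convex game whose communication game fails the weighted average-convexity inequalities for every weight system.
This is a property of graphs: the analogous statement for hypergraphs is false.

The second aim is to determine which graphs preserve $\ws$-convexity, with no assumption on the graph or on the priorities.
Delete a player $c$ and all players of higher priority, and call branches of $c$ the remaining components that contain a neighbor of $c$.
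The characterization has two parts.
The neighbors of $c$ in one branch must be pairwise adjacent.
Moreover, each branch either has lower priority than all players of the other branches,
or is a path along which priorities increase strictly once they reach the lowest priority found in the other branches.
This completes the classification begun by \citet{SV22}.
Minimal graphs violating the condition can be arbitrarily large, but the condition can be checked in polynomial time.

By combining the two results, we obtain statements on the graph alone.
A graph preserves weighted average-convexity for some weight system if and only if it is chordal.
It preserves the class of games that are weighted average-convex for some weight system
if and only if its components are complete graphs or stars.

The article is organized as follows.
Section~\ref{sec:def} contains the definitions.
In Section~\ref{sec:marg}, we describe exactly the possible marginal contributions of one player in an $\ws$-convex game
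(Proposition~\ref{prop:profile}).
All our new counter-examples are built from this description.
Section~\ref{sec:main} states and proves the main result (Theorem~\ref{th:main}).
In Section~\ref{sec:graph}, we derive the statements on the graph alone (Theorems~\ref{th:chordal} and~\ref{th:stars}).
The appendices contain the routine verifications for the counter-examples and the example on hypergraphs.

\section{TU-games and Communication games}
\label{sec:def}

\subsection{Weighted convexity}

A \emph{game} on a finite set $N$ is a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$.
We omit braces for small sets and write, for instance, $S\cup i$, $S\setminus i$, and $xcd$ for $\{x,c,d\}$.
The marginal contribution of $i\in S$ is
\[
\partial_i v(S)=v(S)-v(S\setminus i).
\]
The game is \emph{convex} if $\partial_i v(S)\leq \partial_i v(T)$ whenever $i\in S\subseteq T$.

A \emph{weight system} $\ws$ consists of $\omega\in\mathbb{R}_{++}^N$ and of an ordered partition $\Sigma=(N_1,\dots,N_m)$ of $N$.
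The players of $N_k$ have \emph{priority} $p(i)=k$.
We set $p(S)=\max_{i\in S}p(i)$, with $p(\emptyset)=0$, and $\overline{S}=\{i\in S:\ p(i)=p(S)\}$.
For $i\in S$, let
\[
\pi_i^S=\begin{cases}
\omega_i\big/\sum_{j\in\overline{S}}\omega_j & \text{if } i\in\overline{S},\\
0 & \text{otherwise.}
\end{cases}
\]
For $S\subseteq T\subseteq N$, let
\[
D_v(S,T)=\sum_{i\in S\cap\overline{T}}\omega_i\big(\partial_i v(T)-\partial_i v(S)\big).
\]

\begin{definition}[\citealp{SV22}]
The game $v$ is \emph{$\ws$-convex} if $D_v(S,T)\geq 0$ for all $S\subseteq T\subseteq N$.
\end{definition}

Average-convexity is the case of a single priority and equal weights.
A convex game is $\ws$-convex for every weight system.

\begin{definition}
A game is \emph{weightable} if it is $\wsp$-convex for at least one weight system $\wsp$.
\end{definition}

The symbols $p$, $\overline{S}$, $\pi$ and $D$ always refer to the initial system $\ws$.
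We say that $v$ is \emph{strictly $\ws$-convex} if $D_v(S,T)>0$ whenever $S\subsetneq T$ and $S\cap\overline{T}\neq\emptyset$.
The game
\[
\beta(S)=\binom{|S|}{2}
\]
is strictly $\ws$-convex, as $\partial_i\beta(S)=|S|-1$.
Hence so is $v+\varepsilon\beta$, for every $\ws$-convex game $v$ and every $\varepsilon>0$.

\begin{remark}
\label{rem:null}
A weight system on $N$ induces one on each $U\subseteq N$, for which we keep the same notation.
Subgames of an $\ws$-convex game are $\ws$-convex, so subgames of a weightable game are weightable.
Conversely, let $u$ be an $\ws$-convex game on $U$ and let $v(S)=u(S\cap U)$ be its extension by null players.
Then $D_v(S,T)=0$ if $\overline{T}\cap U=\emptyset$, and $D_v(S,T)=D_u(S\cap U,T\cap U)$ otherwise.
Thus $v$ is $\ws$-convex.
\end{remark}

\subsection{Communication games}

Let $G=(N,E)$ be a graph and let $G[S]$ be the subgraph induced by $S$.
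A coalition $S$ is \emph{connected} if $G[S]$ is connected.
The \emph{communication game} $v^G$ is defined by $v^G(S)=\sum_C v(C)$, where $C$ runs over the components of $G[S]$.
The graph \emph{preserves $\ws$-convexity} if $v^G$ is $\ws$-convex for every $\ws$-convex game $v$.
We identify a path with its set of nodes.

The following example shows how a change of weights can help.

\begin{example}
\label{ex:repair}
Let $w$ be a monotonic game that vanishes on all coalitions not containing a given player $c$.
Then $w$ is weightable.
Indeed, put $c$ alone in the highest priority level.
The inequality for $S\subseteq T$ is trivial if $c\notin S$, and it reads $w(T)\geq w(S)$ if $c\in S$.

Now let $G$ be the path $1,4,2,3$, with $p(2)=p(4)>\max(p(1),p(3))$.
Let $v(S)=1$ if $S$ contains $4$ and at least one of $1$ and $3$, and $v(S)=0$ otherwise.
\citet[Example~5]{SV22} show that $v$ is $\ws$-convex and that $v^G$ is not.
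But $v^G$ is weightable, by the previous observation with $c=4$.
The same observation applies to their Example~2, which treats the $4$-path and the $3$-pan for a single priority.
\end{example}

\section{Weighted convexity and marginal contributions}
\label{sec:marg}

\subsection{Marginal contributions of one player}

In a convex game, the marginal contribution of a player is a nondecreasing function of the coalition that he joins.
We determine what replaces this property in an $\ws$-convex game.

\begin{definition}
Let $y\in N$. A \emph{$y$-profile} is a real function $f$ on the subsets of $N\setminus y$ such that
\begin{itemize}
\item[(P1)] $f(R)\geq\sum_{i\in R}\pi_i^R f(R\setminus i)$ for all $R\neq\emptyset$,
\item[(P2)] $f(A)\leq f(R)$ whenever $A\subseteq R$, $p(A)<p(y)$ and $p(R)\leq p(y)$.
\end{itemize}
\end{definition}

Condition (P1) says that $f$ does not increase in expectation when one player leaves,
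this player being drawn as in the random order of \citet{KS87}.

\begin{proposition}
\label{prop:profile}
Let $y\in N$.
\begin{enumerate}
\item If $v$ is $\ws$-convex, then $R\mapsto\partial_y v(R\cup y)$ is a $y$-profile.
\item Let $f$ be a $y$-profile and let $h$ be a strictly $\ws$-convex game on $N\setminus y$.
For all sufficiently large $M\geq 1$, the game defined by
\begin{equation}
\label{eq:build}
v(R)=Mh(R),\qquad v(R\cup y)=Mh(R)+f(R),\qquad R\subseteq N\setminus y,
\end{equation}
is $\ws$-convex.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v$ be any game and let $f(R)=\partial_y v(R\cup y)$. If $p(R)\geq p(y)$, then $R\cap\overline{R\cup y}=\overline{R}$ and
\begin{equation}
\label{eq:I1}
D_v(R,R\cup y)=\sum_{i\in\overline{R}}\omega_i\big(f(R)-f(R\setminus i)\big).
\end{equation}
This is nonnegative if and only if (P1) holds at $R$. If $A$ and $R$ are as in (P2), then
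\begin{equation}
\label{eq:I2}
D_v(A\cup y,R\cup y)=\omega_y\big(f(R)-f(A)\big).
\end{equation}
If $p(R)<p(y)$, then (P1) at $R$ follows from (P2). This proves the first statement.

Let now $v$ be given by (\ref{eq:build}). It is enough to consider the pairs $S\subsetneq T$ with $S\cap\overline{T}\neq\emptyset$.
We distinguish three cases.
\begin{itemize}
\item If $T\setminus S=\{y\}$, then $p(S)\geq p(y)$, and $D_v(S,T)\geq 0$ by (\ref{eq:I1}) and (P1).
\item If $S\cap\overline{T}=\{y\}$, then $p(S\setminus y)<p(y)$ and $p(T\setminus y)\leq p(y)$.
We get $D_v(S,T)\geq 0$ by (\ref{eq:I2}) and (P2).
\item Otherwise, $S\setminus y\subsetneq T\setminus y$ and $S\setminus y$ meets $\overline{T\setminus y}$.
Then $D_v(S,T)$ is an affine function of $M$ with slope $D_h(S\setminus y,T\setminus y)>0$.
\end{itemize}
As there are finitely many pairs, the second statement follows.
\end{proof}

\begin{remark}
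\label{rem:extend}
Let $y\in U\subseteq N$ and let $f$ be a $y$-profile for the set of players $U$.
Then $R\mapsto f(R\cap U)$ is a $y$-profile for $N$.
To see this, realize $f$ by an $\ws$-convex game on $U$, add null players, and apply the first statement of Proposition~\ref{prop:profile}.
We denote the extension by $f$ as well.
\end{remark}

Some of the comparisons that hold in a convex game remain valid.
The next lemma is a variant of Proposition~5 of \citet{SV22}.

\begin{lemma}
\label{lem:compare}
Let $f$ be a $y$-profile and let $A\subseteq B\subseteq N\setminus y$.
Assume that there are no $d\in A$ and $x\in B\setminus A$ with $p(d)\geq\max(p(x),p(y))$.
Then $f(A)\leq f(B)$.
\end{lemma}

\begin{proof}
For a coalition $R\subseteq N\setminus y$ and $k\geq 0$, let $R_{\leq k}=\{i\in R:\ p(i)\leq k\}$.
We have $f(R)\geq f(R_{\leq k})$, by induction on $|R|$.
Indeed, if $p(R)>k$, then $(R\setminus i)_{\leq k}=R_{\leq k}$ for all $i\in\overline{R}$, and (P1) applies.

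If $p(A)<p(y)$, we get $f(B)\geq f(B_{\leq p(y)})\geq f(A)$ by (P2).
Otherwise, we apply the assumption to some $d\in\overline{A}$.
It shows that all players of $B\setminus A$ have priority greater than $p(A)$.
Hence $A=B_{\leq p(A)}$ and $f(B)\geq f(A)$.
\end{proof}

\subsection{Games that are not weightable}

We need a criterion that excludes all weight systems at once.
For a game $w$ and distinct players $i,j\in T$, let
\[
\Delta_{ij}w(T)=\partial_j w(T)-\partial_j w(T\setminus i)=\partial_i w(T)-\partial_i w(T\setminus j).
\]
We set $\Delta_{ii}w(T)=0$.

\begin{lemma}
\label{lem:certificate}
Let $w$ be a game on $N$, let $x,y$ be distinct players and let $\lambda\geq 0$. If
\begin{equation}
\label{eq:certificate}
\Delta_{iy}w(N)+\lambda\,\Delta_{ix}w(N\setminus y)<0\qquad\text{for all } i\in N\setminus y,
\end{equation}
then $w$ is not weightable.
\end{lemma}

\begin{proof}
Assume that $w$ is $\wsp$-convex and let $Q$ be the highest level of $\Sigma'$.
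If $Q=\{y\}$, then the inequality for $N\setminus x\subseteq N$ gives $\Delta_{xy}w(N)\geq 0$.
This contradicts (\ref{eq:certificate}) for $i=x$.
Otherwise, $Q\setminus y$ is nonempty and is the highest level in $N\setminus y$.
The inequalities for $N\setminus y\subseteq N$ and for $N\setminus\{x,y\}\subseteq N\setminus y$ are
\[
\sum_{i\in Q\setminus y}\omega'_i\,\Delta_{iy}w(N)\geq 0
\qquad\text{and}\qquad
\sum_{i\in Q\setminus y}\omega'_i\,\Delta_{ix}w(N\setminus y)\geq 0.
\]
Adding $\lambda$ times the second to the first contradicts (\ref{eq:certificate}).
\end{proof}

\section{Weighted convexity and Communication games: The case of a given weight system}
\label{sec:main}

\subsection{Results}

\begin{definition}
Let $c\in N$.
A \emph{branch} of $c$ is a component of $G[\{i\in N\setminus c:\ p(i)\leq p(c)\}]$ that contains a neighbor of $c$.
For a branch $K$ of $c$, we denote by $\mu(c,K)$ the lowest priority of a player in the other branches of $c$,
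with $\mu(c,K)=+\infty$ if there is no other branch.
\end{definition}

\begin{theorem}
\label{th:main}
Let $G=(N,E)$ be a graph and let $\ws$ be a weight system. The following properties are equivalent.
\begin{enumerate}
\item $G$ preserves $\ws$-convexity.
\item For every $\ws$-convex game $v$, the game $v^G$ is weightable.
\item Every player $c$ and every branch $K$ of $c$ satisfy the two conditions below.
\begin{enumerate}
\item The neighbors of $c$ in $K$ are pairwise adjacent.
\item If $p(K)\geq\mu(c,K)$, then $G[K\cup c]$ is a path $c,k_1,\dots,k_r$,
and $p(k_{j+1})>p(k_j)$ for every $j<r$ such that $p(k_j)\geq\mu(c,K)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

In Condition~2, the new weight system may depend on $v$ and on $G$.
The implication from Condition~1 to Condition~3(a) is Lemma~1 of \citet{SV22}.

\begin{corollary}
Whether $G$ preserves $\ws$-convexity does not depend on $\omega$.
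It can be decided from $G$ and $\Sigma$ in time $O(|N|(|N|+|E|))$.
\end{corollary}

\begin{proof}
Fix $c$. One search of the graph gives the branches of $c$, with their highest and lowest priorities.
Condition~3(a) is checked by counting, in each branch, the neighbors of $c$ and the edges between them.
Condition~3(b) is checked by one traversal of each branch.
\end{proof}

For the proof, it is convenient to express Condition~3(b) in terms of four players.

\begin{definition}
A \emph{conflict} is a quadruple $(c,x,d,y)$ of distinct players such that
\begin{itemize}
\item $d$ and $y$ belong to a branch $K$ of $c$, and $x$ belongs to another branch of $c$,
\item $p(d)\geq\max(p(x),p(y))$,
\item some path from $c$ to $d$ in $G[K\cup c]$ avoids $y$.
\end{itemize}
\end{definition}

\begin{lemma}
\label{lem:conflict}
Condition~3(b) holds for all players and all branches if and only if there is no conflict.
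\end{lemma}

\begin{proof}
Assume Condition~3(b) and let $(c,x,d,y)$ be a conflict.
As $p(d)\geq p(x)\geq\mu(c,K)$, the graph $G[K\cup c]$ is a path starting at $c$, along which priorities increase strictly from $d$ onwards.
As $p(y)\leq p(d)$, player $y$ lies between $c$ and $d$, a contradiction.

Conversely, assume that there is no conflict and that $p(K)\geq\mu(c,K)$.
Let $x$ be a player of priority $\mu(c,K)$ in another branch, and let $d\in\overline{K}$.
A shortest path from $c$ to $d$ in $G[K\cup c]$ contains every $y\in K$, since otherwise $(c,x,d,y)$ would be a conflict.
A shortest path has no chord, so $G[K\cup c]$ is a path $c,k_1,\dots,k_r$.
If $p(k_j)\geq\mu(c,K)$ and $p(k_{j+1})\leq p(k_j)$, then $(c,x,k_j,k_{j+1})$ is a conflict.
Hence Condition~3(b) holds.
\end{proof}

Before proving Theorem~\ref{th:main}, we present four counter-examples.
We then show that one of them applies whenever Condition~3 fails, and finally that Condition~3 is sufficient.

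\subsection{Examples}
\label{sec:examples}

In each example, $G$ is the graph under consideration and $N$ is its set of nodes.
We construct an $\ws$-convex game $v$ such that $w=v^G$ is not weightable.
The functions $f_0$, $f_1$, $f_2$ and $g$ used below are profiles. This is checked in Appendix~\ref{app:profiles}.

\subsubsection{Holes and diamonds}

A \emph{hole} is a cycle with at least four nodes and no chord.
The game used by \citet[Example~3]{SV22} for cycles is already sufficient here.

\begin{example}[Hole]
\label{ex:hole}
Let $G$ be a hole and let $v$ be the convex game $v(S)=\max(|S|-1,0)$.
Given any $\wsp$, let $l$ be a player in the highest level of $\Sigma'$ and let $j,k$ be its neighbors.
We have $\partial_i w(N)=1$ for all $i$, whereas $\partial_j w(jlk)=\partial_k w(jlk)=1$ and $\partial_l w(jlk)=2$.
The inequality for $\{j,l,k\}\subseteq N$ reads $-\omega'_l\geq 0$. Hence $w$ is not weightable.
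\end{example}

A \emph{critical diamond} is a graph on four nodes $a,b,c,y$ in which $\{a,b\}$ is the only missing edge
and $p(c)\geq\max(p(a),p(b),p(y))$.

\begin{example}[Critical diamond]
\label{ex:diamond}
Let $f_0$ be the $y$-profile given by
\[
f_0(ac)=f_0(bc)=1,\qquad f_0(abc)=1-\pi_c^{abc},
\]
and $f_0(R)=0$ otherwise. Let $v$ be given by Proposition~\ref{prop:profile} with $f=f_0$ and $h=\beta$.
As $\pi_c^{abc}>0$, we have $\partial_y w(N)=f_0(abc)<1$. On the other hand,
\[
\partial_y w(N\setminus a)=\partial_y w(N\setminus b)=1,
\qquad
\partial_y w(N\setminus c)=v(aby)-v(a)-v(b)=M\geq 1.
\]
Hence $\Delta_{iy}w(N)<0$ for all $i\neq y$, and Lemma~\ref{lem:certificate} applies with $\lambda=0$.
\end{example}

\subsubsection{Hooks}

\begin{definition}
A \emph{hook} is a graph consisting of a chordless path $P$ from $x$ to $d$, with a specified interior node $c$, and of one more node $y$, such that
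\begin{itemize}
\item $p(c)=p(P)$ and $p(d)\geq\max(p(x),p(y))$,
\item $y$ has no neighbor $i\prec c$ and has at least one neighbor $i\succ c$.
\end{itemize}
Here $\prec$ is the order of the nodes along $P$ from $x$ to $d$.
The hook is \emph{reduced} if moreover
\begin{itemize}
\item[(R1)] $x$ is adjacent to $c$ whenever $p(d)=p(c)$,
\item[(R2)] $p(t)<p(d)$ whenever $y$ has a unique neighbor $t$ and $t\neq d$.
\end{itemize}
\end{definition}

Three hooks are represented in Figure~\ref{fig:hooks}.
The hooks with four nodes are the $4$-paths and $3$-pans excluded by \citet{SV22}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95,every node/.style={circle,draw,inner sep=0pt,minimum size=5mm,font=\small}]
\begin{scope}
\node (x1) at (0,0) {$x$};
\node (c1) at (1.1,0) {$c$};
\node (m1) at (2.2,0) {};
\node (d1) at (3.3,0) {$d$};
\node (y1) at (1.65,1) {$y$};
\draw[dashed] (x1)--(c1) (m1)--(d1);
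\draw (c1)--(m1) (c1)--(y1) (m1)--(y1);
\end{scope}
\begin{scope}[xshift=5cm]
\node (x2) at (0,0) {$x$};
\node (c2) at (1.1,0) {$c$};
\node (m2) at (2.2,0) {$t$};
\node (d2) at (3.3,0) {$d$};
\node (y2) at (2.2,1) {$y$};
\draw[dashed] (x2)--(c2) (c2)--(m2) (m2)--(d2);
\draw (m2)--(y2);
\end{scope}
\begin{scope}[xshift=10cm]
\node (x3) at (0,0) {$x$};
\node (c3) at (1.1,0) {$c$};
\node (d3) at (2.2,0) {$d$};
\node (y3) at (2.2,1) {$y$};
\draw[dashed] (x3)--(c3) (c3)--(d3);
\draw (d3)--(y3);
\end{scope}
\end{tikzpicture}
\caption{Hooks. Dashed lines are paths with at least one edge.}
\label{fig:hooks}
\end{figure}

Let $G$ be a hook, so that $N=P\cup y$. Define
\[
\theta=\pi_x^{xd},\qquad \eta=(1-\theta)\,\pi_c^{xcd}.
\]
As $p(c)\geq p(d)\geq p(x)$, we have $\theta<1$ and $\eta>0$.
Let $f_1$ be the following $y$-profile, extended to the subsets of $P$ by Remark~\ref{rem:extend}.
\[
\begin{array}{c|cccccccc}
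R & \emptyset & x & c & d & xc & xd & cd & xcd\\ \hline
f_1(R) & 0 & 0 & 0 & 1 & 1 & \theta & 1 & 1-\eta
\end{array}
\]
For $i\in P$, let $C_i$ be the union of the components of $G[P\setminus i]$ that contain a neighbor of $y$.
We will use the following fact:
\begin{equation}
\label{eq:fact}
\text{if $C_i$ is nonempty and connected, then } f_1(C_i)=1.
\end{equation}
Indeed, if $C_i$ is the part of $P$ after $i$, then it contains $d$ and not $x$.
If it is the part before $i$, then it contains $x$ and not $d$, and it contains $c$ because it contains a neighbor of $y$.

\begin{example}[Hook in which $y$ has at least two neighbors]
\label{ex:hook1}
Let $v$ be given by Proposition~\ref{prop:profile} with $f=f_1$ and $h=\beta$.
As $P$ and $N$ are connected, $\partial_y w(N)=f_1(P)=1-\eta$.
Let $i\in P$. The set $C_i$ is nonempty.
If it is connected, then $\partial_y w(N\setminus i)=f_1(C_i)=1$ by (\ref{eq:fact}).
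Otherwise it has two components $A$ and $B$, and
\[
\partial_y w(N\setminus i)=v(A\cup B\cup y)-v(A)-v(B)=M|A||B|+f_1(C_i)\geq 1.
\]
Hence $\Delta_{iy}w(N)\leq-\eta$ for all $i\in P$, and Lemma~\ref{lem:certificate} applies with $\lambda=0$.
\end{example}

If $y$ has a unique neighbor $t$, then $\partial_y w(N\setminus t)=0$ and this argument fails for $i=t$.
The new weight system may then favor $t$, as in Example~\ref{ex:repair}.
To prevent this, we also prescribe the marginal contributions of $x$, on a much larger scale.

\begin{example}[Reduced hook in which $y$ has a unique neighbor $t$]
\label{ex:hook2}
We have $c\prec t\preceq d$. Let $\sigma=\pi_c^{ct}$ and let $g$ be the $x$-profile given by
\[
g(\emptyset)=g(t)=0,\qquad g(c)=1,\qquad g(ct)=1-\sigma,
\]
extended to the subsets of $P\setminus x$.
By Proposition~\ref{prop:profile}, applied to the set of players $P$,
there is an $\ws$-convex game $u$ on $P$ with $\partial_x u(R\cup x)=g(R)$ for all $R\subseteq P\setminus x$.
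The game
\[
h=u+\varepsilon\beta,\qquad\text{where } \varepsilon=\frac{\eta}{2|P|},
\]
is strictly $\ws$-convex.
If $t\neq d$, let $f=f_1$. If $t=d$, let $f=f_2$ be the following $y$-profile, extended to the subsets of $P$.
\[
\begin{array}{c|cccccccc}
R & \emptyset & x & c & d & xc & xd & cd & xcd\\ \hline
f_2(R) & 0 & 0 & 0 & 1 & 0 & \theta & \sigma & \sigma-\eta
\end{array}
\]
Let $v$ and $M$ be given by Proposition~\ref{prop:profile} for these $f$ and $h$.

We compute the two terms of (\ref{eq:certificate}).
The set $C_t$ is empty and the other sets $C_i$ are nonempty and connected. Hence
\[
\Delta_{iy}w(N)=a_i,\qquad\text{where } a_i=f(P)-f(C_i).
\]
For $i\in P\setminus x$, let $I_i=\{j\in P:\ x\prec j\prec i\}$. As $x$ is an end of the chordless path $P$, we have
\[
\partial_x w(P)=M\big(g(P\setminus x)+\varepsilon(|P|-1)\big),
\qquad
\partial_x w(P\setminus i)=M\big(g(I_i)+\varepsilon|I_i|\big).
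\]
It follows that $\frac1M\Delta_{ix}w(P)\leq b_i+\frac{\eta}{2}$ for all $i\in P$, where
\[
b_i=\begin{cases}
1-\sigma & \text{if } x\prec i\preceq c,\\
-\sigma & \text{if } c\prec i\preceq t,\\
0 & \text{if } i=x \text{ or } t\prec i.
\end{cases}
\]
We claim that $a_i+b_i\leq-\eta$ for all $i\in P$.
\begin{itemize}
\item Assume $t\neq d$. By (R2), $p(t)<p(d)\leq p(c)$, hence $\sigma=1$.
For $i\neq t$, we have $a_i=-\eta$ by (\ref{eq:fact}), and $b_i\leq 0$.
For $i=t$, we have $a_t=1-\eta$ and $b_t=-1$.
\item Assume $t=d$. Then $C_i$ is the part of $P$ after $i$, and we get the following values.
\[
\begin{array}{c|ccccc}
 & i=x & x\prec i\prec c & i=c & c\prec i\prec d & i=d\\ \hline
a_i & -\eta & -\eta & \sigma-\eta-1 & \sigma-\eta-1 & \sigma-\eta\\
b_i & 0 & 1-\sigma & 1-\sigma & -\sigma & -\sigma
\end{array}
\]
By (R1), the case $x\prec i\prec c$ occurs only if $p(d)<p(c)$, and then $\sigma=1$.
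Thus the sum is at most $-\eta$ in every case.
\end{itemize}
Therefore $\Delta_{iy}w(N)+\frac1M\Delta_{ix}w(N\setminus y)\leq-\frac{\eta}{2}$ for all $i\in N\setminus y$,
and Lemma~\ref{lem:certificate} applies with $\lambda=1/M$.
\end{example}

\subsection{Necessary conditions}

\begin{proposition}
\label{prop:obstruction}
If Condition~3 of Theorem~\ref{th:main} fails, then some induced subgraph of $G$ is a hole, a critical diamond or a reduced hook.
\end{proposition}

\begin{proof}
Assume first that Condition~3(a) fails for $c$ and $K$.
Among the paths of $G[K]$ joining two distinct nonadjacent neighbors of $c$, choose a shortest one, and let $a,b$ be its ends.
This path has no chord. If none of its interior nodes is adjacent to $c$, it forms a hole with $c$.
If an interior node $y$ is adjacent to $c$, then $y$ is adjacent to $a$ and to $b$ by minimality.
In this case $\{a,b,c,y\}$ induces a critical diamond.

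Assume now that Condition~3(b) fails.
By Lemma~\ref{lem:conflict}, there is a conflict $(c,x,d,y)$.
Let $K$ be the branch of $c$ containing $d$ and $y$, and let $K'$ be the one containing $x$.
Let $P_1$ be a shortest path from $x$ to $c$ in $G[K'\cup c]$,
and let $P_2$ be a shortest path from $c$ to $d$ in $G[(K\cup c)\setminus y]$.
As $K$ is connected, $G[K]$ contains a path $y=z_0,z_1,\dots,z_r$ whose only node on $P_2$ is $z_r$.
We distinguish two cases.
\begin{itemize}
\item If $p(z_j)\leq p(d)$ for all $j<r$, we replace $y$ by $z_{r-1}$.
\item Otherwise, let $j$ be the smallest index with $p(z_j)>p(d)$. We have $1\leq j<r$.
We replace $y$ by $z_{j-1}$, $d$ by $z_j$, and $P_2$ by a shortest path from $c$ to $z_j$ in $G[P_2\cup\{z_j,\dots,z_{r-1}\}]$.
\end{itemize}
In both cases, $P_2$ is now a chordless path from $c$ to $d$ in $G[K\cup c]$,
the player $y\in K\setminus P_2$ has a neighbor in $P_2\setminus c$, and $p(d)\geq\max(p(x),p(y))$.
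There is no edge between $K$ and $K'$, and all their players have priority at most $p(c)$.
Hence $P_1\cup P_2\cup y$ induces a hook.

Finally, consider an induced hook with the smallest number of nodes.
If (R1) fails, we get a smaller hook by starting $P$ at the predecessor of $c$, whose priority is at most $p(c)=p(d)$.
If (R2) fails, we get a smaller hook by ending $P$ at $t$, since $t\succ c$ and $p(t)\geq p(d)$.
Thus this hook is reduced.
\end{proof}

\subsection{Sufficient conditions}

We write a marginal contribution in $v^G$ as the marginal contribution in $v$ plus a correction,
and we show that the correction grows with the coalition.
This decomposition was used for stars by \citet{Slikker98} and for priority-decreasing trees by \citet{SV22}.

\begin{proposition}
\label{prop:sufficient}
If Condition~3 of Theorem~\ref{th:main} holds, then $G$ preserves $\ws$-convexity.
\end{proposition}

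\begin{proof}
Let $v$ be $\ws$-convex, let $w=v^G$ and let $S\subseteq T$.
Consider a component $S'$ of $G[S]$ that meets $\overline{T}$, and the component $T'$ of $G[T]$ containing it.
Then $\overline{T'}=T'\cap\overline{T}$, so the players of $S'$ contribute exactly $D_w(S',T')$ to $D_w(S,T)$.
The other components contribute nothing.
Hence we can assume that $S$ and $T$ are nonempty and connected.

Fix $c\in S\cap\overline{T}$, and let $R$ be a connected coalition with $S\subseteq R\subseteq T$.
Each component of $G[R\setminus c]$ contains a neighbor of $c$ and has priority at most $p(c)$, so it lies in a branch of $c$.
By Condition~3(a), two of these components cannot lie in the same branch.
Thus they are the nonempty sets $R\cap K$, where $K$ runs over the branches of $c$. We obtain
\begin{equation}
\label{eq:rho}
\partial_c w(R)=\partial_c v(R)+\rho_c(R),
\qquad\text{where }
\rho_c(R)=v(R\setminus c)-\sum_K v(R\cap K).
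\end{equation}

Let us show that $\rho_c(S)\leq\rho_c(T)$.
One can go from $S$ to $T$ through connected coalitions by adding one player at a time.
So it is enough to compare $\rho_c(R)$ and $\rho_c(R\cup y)$, where $y\in T\setminus R$ and $R\cup y$ is connected.
Let $K$ be the branch of $c$ containing $y$, and let $A=R\cap K$ and $B=R\setminus c$. Then
\[
\rho_c(R\cup y)-\rho_c(R)=\partial_y v(B\cup y)-\partial_y v(A\cup y).
\]
Suppose that $d\in A$ and $x\in B\setminus A$ satisfy $p(d)\geq\max(p(x),p(y))$.
The player $x$ is in a branch other than $K$, and the coalition $A\cup c$ is connected and avoids $y$.
Hence $(c,x,d,y)$ is a conflict, which Lemma~\ref{lem:conflict} excludes.
By Proposition~\ref{prop:profile} and Lemma~\ref{lem:compare}, we get $\rho_c(R\cup y)\geq\rho_c(R)$.

Finally, (\ref{eq:rho}) gives
\[
D_w(S,T)=D_v(S,T)+\sum_{c\in S\cap\overline{T}}\omega_c\big(\rho_c(T)-\rho_c(S)\big)\geq 0.
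\qedhere
\]
\end{proof}

We now have all the ingredients of the main result.

\begin{proof}[Proof of Theorem~\ref{th:main}]
$\mathbf{3\Rightarrow 1}$. This is Proposition~\ref{prop:sufficient}.

$\mathbf{1\Rightarrow 2}$. It is enough to keep the weight system $\ws$.

$\mathbf{2\Rightarrow 3}$. Assume that Condition~3 fails.
By Proposition~\ref{prop:obstruction}, some $G[U]$ is a hole, a critical diamond or a reduced hook.
One of Examples~\ref{ex:hole}--\ref{ex:hook2} gives an $\ws$-convex game $u$ on $U$ such that $u^{G[U]}$ is not weightable.
Let $v$ be the extension of $u$ to $N$ by null players.
The subgame of $v^G$ on $U$ is $u^{G[U]}$.
By Remark~\ref{rem:null}, $v$ is $\ws$-convex and $v^G$ is not weightable.
\end{proof}

With a single priority, a graph that does not preserve $\ws$-convexity has an induced subgraph on four nodes that does not preserve it either.
No such bound exists with arbitrary priorities.

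\begin{example}
\label{ex:long}
Let $n\geq 5$, let $p(i)=i$ for $i\in N=\{1,\dots,n\}$, and let $G$ be the path
\[
n-3,\quad n,\quad 1,\ 2,\ \dots,\ n-4,\quad n-1,\quad n-2.
\]
In $G$ and in its induced subgraphs, Condition~3(a) holds, and only the players $n-1$ and $n$ can have two branches.
When $n-1$ has two branches, they are $\{n-2\}$ and a subset of $\{1,\dots,n-4\}$, and Condition~3(b) holds for both.
When $n$ has two branches, they are $\{n-3\}$ and an initial segment of $1,\dots,n-4,n-1,n-2$.
Condition~3(b) then fails if and only if this segment reaches $n-2$.
Hence $G$ does not preserve $\ws$-convexity, whereas all its proper induced subgraphs do.
\end{example}

\begin{remark}
\label{rem:hyper}
The implication $2\Rightarrow 1$ does not hold for all models of restricted cooperation.
Appendix~\ref{app:hyper} gives a hypergraph on four players that does not preserve average-convexity,
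although it turns every average-convex game into a weightable game.
\end{remark}

\section{Weighted convexity and Communication games: Conditions on the graph alone}
\label{sec:graph}

We first ask which graphs can be equipped with a weight system for which there is inheritance.
A graph is \emph{chordal} if it has no hole.
By a classical result of \citet{Dirac61} and \citet{FG65},
the nodes of a chordal graph can be ordered so that the earlier neighbors of each node are pairwise adjacent.

\begin{theorem}
\label{th:chordal}
Let $G$ be a graph. The following properties are equivalent.
\begin{enumerate}
\item $G$ is chordal.
\item $G$ preserves $\ws$-convexity for at least one weight system $\ws$.
\item For every convex game $v$, the game $v^G$ is weightable.
\end{enumerate}
\end{theorem}

\begin{proof}
$\mathbf{1\Rightarrow 2}$. Order the nodes as above and let the priority of a player be its position in the order.
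The neighbors of $c$ with priority at most $p(c)$ are pairwise adjacent.
Hence Condition~3(a) of Theorem~\ref{th:main} holds.
Moreover $c$ has at most one branch, so Condition~3(b) holds too.

$\mathbf{2\Rightarrow 3}$. A convex game is $\ws$-convex for every weight system.

$\mathbf{3\Rightarrow 1}$. If $G$ has a hole, we extend the game of Example~\ref{ex:hole} by null players.
The extension is convex and its communication game is not weightable.
\end{proof}

Thus, for convex games, the freedom to choose the weight system enlarges the class of graphs of \citet{NB91} to all chordal graphs.
For average-convex games, the same freedom adds no graph to the class of \citet{Slikker98}.

\begin{theorem}
\label{th:stars}
Let $G$ be a graph. The following properties are equivalent.
\begin{enumerate}
\item Every component of $G$ is a complete graph or a star.
\item $G$ preserves $\ws$-convexity for every weight system $\ws$.
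\item For every weightable game $v$, the game $v^G$ is weightable.
\item For every average-convex game $v$, the game $v^G$ is weightable.
\end{enumerate}
\end{theorem}

\begin{proof}
$\mathbf{1\Rightarrow 2}$. Whatever the priorities, the branches of the center of a star are singletons.
The neighbors of any other player are pairwise adjacent, so that this player has at most one branch.
Hence Condition~3 of Theorem~\ref{th:main} holds.

$\mathbf{2\Rightarrow 3\Rightarrow 4}$. This follows from the definitions.

$\mathbf{4\Rightarrow 1}$. We apply Theorem~\ref{th:main} with a single priority and equal weights.
If a player has at least two branches, then Condition~3(b) forces all of them to be singletons, and its component is a star.
In a component without such a player, Condition~3(a) shows that the neighbors of each player are pairwise adjacent.
This component is therefore complete.
\end{proof}

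\appendix

\section{Verification of the profiles of Section~\ref{sec:examples}}
\label{app:profiles}

We check that $f_0$, $f_1$ and $f_2$ are $y$-profiles and that $g$ is an $x$-profile.

\medskip
\noindent\underline{Condition (P1):}
On sets with at most two players, the four functions take values in $[0,1]$, and they vanish at $\emptyset$.
Hence (P1) holds at the singletons, and at the pairs where the value is $1$.
At the remaining sets, it holds with equality, as we now check.
\begin{itemize}
\item For $f_0$, both sides vanish at $ab$. At $abc$, the right-hand side is $\pi_a^{abc}+\pi_b^{abc}=1-\pi_c^{abc}$.
\item For $f_1$ and $f_2$, the right-hand side at $xd$ is $\pi_x^{xd}\cdot 1+\pi_d^{xd}\cdot 0=\theta$.
\item For $f_1$, the right-hand side at $xcd$ is
\[
\pi_x^{xcd}+\pi_c^{xcd}\,\theta+\pi_d^{xcd}=1-(1-\theta)\pi_c^{xcd}=1-\eta.
\]
\item For $f_2$, we have $t=d$. Both sides vanish at $xc$, and the right-hand side at $cd$ is $\pi_c^{cd}=\sigma$.
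As $c$ has the highest priority in $xcd$, we have $\pi_c^{xcd}=(1-\pi_x^{xcd})\sigma$.
Hence the right-hand side at $xcd$ is
\[
\pi_x^{xcd}\,\sigma+\pi_c^{xcd}\,\theta=\sigma-(1-\theta)\pi_c^{xcd}=\sigma-\eta.
\]
\item For $g$, the right-hand side at $ct$ is $\pi_t^{ct}=1-\sigma$.
\end{itemize}
These formulas also show that the four functions are nonnegative.

\medskip
\noindent\underline{Condition (P2):}
By nonnegativity, it is enough to check that the function vanishes at $A$.
\begin{itemize}
\item For $f_0$, if $p(A)<p(y)$, then $c\notin A$ and $f_0(A)=0$.
\item For $f_1$ and $f_2$, if $p(A)<p(y)$, then $A$ contains neither $c$ nor $d$, and both functions vanish at $A$.
\item For $g$, if $p(A)<p(x)$, then $c\notin A$ and $g(A)=0$.
\end{itemize}

\section{Proof of Remark~\ref{rem:hyper}}
\label{app:hyper}

In the model of \citet{Myerson80}, the graph is replaced by a hypergraph $H$.
The components of a coalition $S$ are computed with the hyperedges contained in $S$, and $v^H(S)$ is the sum of their worths.
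Let $N=\{a,b,c,y\}$, let the hyperedges be $\{c,y\}$ and $\{a,b,c\}$, and take a single priority and equal weights.

\medskip
\noindent\underline{If $v$ is average-convex, then $v^H$ is weightable:}
Subtracting an additive game from $v$ subtracts the same game from $v^H$ and changes none of the inequalities.
So we can assume that all singletons have worth $0$.
Then $v$ is monotonic, by Proposition~\ref{prop:profile} and (P2) with $A=\emptyset$.
The value $v^H(S)$ is $0$ if $c\notin S$, and it is the worth of the component of $c$ otherwise.
Hence $v^H$ is monotonic, and it is weightable by Example~\ref{ex:repair}.

\medskip
\noindent\underline{Average-convexity is not preserved:}
For $R\subseteq\{a,b,c\}$, let $f(R)=1/|R|$ if $c\in R$, and $f(R)=0$ otherwise.
This function is nonnegative, vanishes at $\emptyset$, and satisfies (P1) with equality when $|R|\geq 2$.
Thus it is a $y$-profile. Let $v$ be given by Proposition~\ref{prop:profile} with $h=\beta$. We get
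\[
\partial_y v^H(N)=\tfrac13,\qquad
\partial_y v^H(acy)=\partial_y v^H(bcy)=1,\qquad
\partial_y v^H(aby)=0.
\]
As $\frac13<\frac23$, the marginal contributions of $y$ in $v^H$ violate (P1) at $abc$.
By Proposition~\ref{prop:profile}, $v^H$ is not average-convex.

\end{document}
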